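# Global Near-Optimality of the Unmodified ADMM for Randomly Perturbed Nonconvex Sharing Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for the alternating direction method of multipliers (ADMM) on general nonconvex problems take a large penalty $\rho$ and conclude stationarity. We show that, on the sharing problem, a small penalty gives global guarantees. The $K$ agents may have arbitrary lower semicontinuous costs on arbitrary compact sets, including integer sets. We assume that their subproblems are solved globally and that their linear costs carry independent random perturbations of size $\delta$. Our results hold with high probability when $\rho$ is below a threshold of order $\delta/K$.

For convex coupling with a bounded optimal multiplier, hard constraints included, the classical Gauss–Seidel ADMM reaches the Shapley–Folkman accuracy up to logarithms in $O(1/\rho)$ sweeps. Its total infeasibility and total excess cost then grow only logarithmically in $K$. No averaging, rounding, damping or proximal term is used. For nonconvex coupling whose gradient is $\rho/3$-Lipschitz, $O(\log K)$ sweeps in any order bring the iterates within logarithmic distance of a global minimizer. If the agents also have uniformly separated actions and $\rho K\log K\to0$, an exact global minimizer is found with probability tending to one.

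The order $\delta/K$ is sharp. Above it, the classical ADMM can cycle with a residual proportional to $K$, already with two coupling constraints.

## 1. INTRODUCTION

Let $K$ agents interact through an $M$-dimensional aggregate, as in the sharing problem
$$
\min\ f(x):=\sum_{k=1}^K g_k(x_k)+\ell\Big(\sum_{k=1}^K A_kx_k\Big)\qquad\text{s.t. } x_k\in X_k,\ k=1,\dots,K, \tag{1.1}
$$
where $A_k\in\mathbb R^{M\times N_k}$. We write $G(x)=\sum_k g_k(x_k)$ and $s(x)=\sum_kA_kx_k$, and denote the optimal value by $f^*$. The function $\ell$ may be an indicator, so (1.1) includes the constraints $s(x)=q$ and $s(x)\le q$. The splitting $z=s(x)$ leads to the augmented Lagrangian
$$
\mathcal L(x,z;y)=G(x)+\ell(z)+\langle y,z-s(x)\rangle+\frac\rho2\|z-s(x)\|^2 . \tag{1.2}
$$
We study the method of Hong, Luo and Razaviyayn [1, Algorithm 3] without changing it.

> **Algorithm 1. The Flexible ADMM for Problem (1.1)**
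>
> At iteration $t$, choose a set $\mathcal C^t\subseteq\{0,1,\dots,K\}$.
>
> For each $k\ge1$ in $\mathcal C^t$, in increasing order, replace $x_k$ by any global minimizer of $\mathcal L$ over $x_k\in X_k$.
>
> If $0\in\mathcal C^t$, the coordinator replaces $z$ by the minimizer of $\mathcal L$ over $z$, and then replaces $y$ by $y+\rho\,(z-s(x))$.

The choice $\mathcal C^t=\{0,\dots,K\}$ is the *classical* multi-block ADMM. The *period-$T$ essentially cyclic* (EC) rule requires every index to occur in any $T$ consecutive iterations. The *randomized* rule includes each index with a conditional probability that is bounded away from zero.

The classical method can diverge even on convex problems [2]. In [1] it is shown to approach the stationary points of (1.1), for any $K$, under all three rules. That theorem takes $\ell$ smooth, $X_k$ convex, $A_k$ of full column rank, each $g_k$ smooth or convex, and $\rho$ large enough to make every subproblem strongly convex. Later work admits nonsmooth nonconvex blocks [3], removes the smooth last block by modifying the method [4, 5], or treats particular nonsmooth splittings [6]. The conclusion in all of these works is stationarity. This says little about the quality of the solution, and nothing when the $X_k$ are finite, although ADMM is a popular heuristic in just that case [7].

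A separate literature shows that (1.1) is nearly convex when $K\gg M$. By the Shapley–Folkman lemma, the convexified problem has a solution in which only about $M$ agents use a mixture of actions [8, 9]. For convex $\ell$, errors comparable to the contribution of $M$ agents are therefore attainable, whatever the value of $K$.

Existing algorithms exploit this by solving the dual or the convexified problem and then recovering a primal point. They use a random linear objective [10], a Carathéodory reduction [11, 12, 13], or sampling [14]. For mixed-integer linear programs with unique relaxed solutions, responses to dual prices can be used directly after tightening the constraints [15, 16]. When ADMM appears in this literature [10, 17], it is applied to the convexified problem and followed by a second stage. We know of no published guarantee of this kind for the iterates of the unmodified ADMM on (1.1).

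We prove such guarantees in the sense of smoothed analysis [18]: the instance is arbitrary, but its linear costs are randomly perturbed.

- Section 2 shows that the perturbation keeps the agents from changing their decisions together, at all prices in a given ball at once.
- Section 3 treats convex, possibly nonsmooth $\ell$ under the classical and EC rules.
- Section 4 treats smooth nonconvex $\ell$, the case considered in [1], under all three rules and a weak coupling condition.
- Section 5 shows that the bound on the penalty and the weak coupling condition have the right order in $K$ and $\delta$.

Our iteration counts are not meant to compete with those of the two-stage methods. The purpose is to explain when ADMM itself finds good solutions.

## 2. THE PERTURBED SHARING PROBLEM

**Assumption A.**

A1. Each $X_k$ is nonempty and compact, each $g_k:X_k\to\mathbb R$ is lower semicontinuous, and $\operatorname{diam}(A_kX_k)\le D$ for some $D>0$.

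A2. $g_k(x_k)=\bar g_k(x_k)-\langle\xi_k,A_kx_k\rangle$. The $KM$ coordinates of $\xi_1,\dots,\xi_K\in\mathbb R^M$ are independent and have densities bounded by $1/\delta$. All other problem data are deterministic.

Two comments are in order.

- No convexity, smoothness or rank condition is placed on the agents. Their subproblems may be nonconvex, and we assume that they are solved globally.
- A2 gives each agent a private offset to the price $y$. For a scalar variable $x_k$, this is just noise in its linear cost coefficient. The user may also add the offsets deliberately (Remark 3.1).

For a price $y\in\mathbb R^M$, define
$$
\psi_k(y)=\max_{x_k\in X_k}\ \langle y,A_kx_k\rangle-g_k(x_k),\qquad c_k(x_k;y)=g_k(x_k)-\langle y,A_kx_k\rangle+\psi_k(y)\ge0 .
$$
The function $\psi_k$ is finite and convex. The set of best responses $S_k(y)=\{A_kx_k: x_k\in X_k,\ c_k(x_k;y)=0\}$ is nonempty and contained in $\partial\psi_k(y)$. We measure its variation by
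$$
o_k(y,\eta)=\operatorname{diam}\bigcup_{\|y'-y\|\le\eta}S_k(y')\ \le\ D .
$$

**Definition 2.1.** Let $\beta\ge D$ and $\Lambda>0$. The problem is *$(\beta,\Lambda)$-dispersed* on $Y\subseteq\mathbb R^M$ if
$$
\sum_{k=1}^Ko_k(y,\eta)\le\beta+\Lambda\eta\qquad\text{for all }y\in Y,\ \eta\ge0. \tag{2.3}
$$

The name, and the idea of counting discontinuities in small balls, come from the work of Balcan, Dick and Vitercik on parameter tuning [19]. The first step of the next proof is a form of randomized smoothing [20].

**Theorem 2.1.** *Let Assumption A hold, let $Y$ be a deterministic ball of radius $R$, and let $\alpha\in(0,1)$. Each of the following holds with probability at least $1-\alpha$.*

1. *The problem is $(\beta,\Lambda)$-dispersed on $Y$ with*
$$
\beta=D\Big[M\log_2\Big(1+\frac{16M^{3/2}KR}{\delta}\Big)+\log_2\frac{16K}{\alpha}\Big],\qquad\Lambda=\frac{32M^{3/2}KD}{\delta}.
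$$
2. *If $R\ge\delta$, it is $(\beta,\Lambda)$-dispersed on $Y$ with $\beta=2MD$ and $\Lambda=1500MK^3DR/(\alpha\delta^2)$.*

*Proof.* Fix $k$, $y$ and $\eta>0$. Choose $b_0\in S_k(y)$ and let $\chi(u)=\psi_k(y+u)-\psi_k(y)-\langle b_0,u\rangle$. This function is convex and nonnegative, with $\chi(0)=0$.

Suppose that $b\in S_k(y+u)$ with $\|u\|\le\eta$, and let $v$ be a unit vector along $b-b_0$. Since $b-b_0\in\partial\chi(u)$, we have $\chi(u+\eta v)\ge\eta\|b-b_0\|$. Hence $o_k(y,\eta)\le\frac2\eta\max_{\|w\|\le2\eta}\chi(w)$.

Put $\theta=2\eta\sqrt M$. Any $w$ with $\|w\|\le2\eta$ is a convex combination of $0$ and the points $\pm\theta\mathbf e_i$, where the latter have weights $|w_i|/\theta\le M^{-1/2}$. Therefore
$$
o_k(y,\eta)\le\hat o_k(y,\eta):=\min\Big\{D,\ \frac{2}{\eta\sqrt M}\sum_{i=1}^M\big[\psi_k(y+\theta\mathbf e_i)+\psi_k(y-\theta\mathbf e_i)-2\psi_k(y)\big]\Big\}.
$$

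Now $\psi_k(y)=\bar\psi_k(y+\xi_k)$ for a deterministic convex function $\bar\psi_k$. Its restriction $\phi$ to a line parallel to $\mathbf e_i$ has slopes in an interval of length $D$, so
$$
\int_{\mathbb R}\big[\phi(t+\theta)+\phi(t-\theta)-2\phi(t)\big]dt=\int_{\mathbb R}\int_{\mathbb R}(\theta-|u-t|)_+\,d\phi'(u)\,dt\le\theta^2D .
$$
Conditioning on the other coordinates of $\xi_k$, each bracket in $\hat o_k$ has mean at most $\theta^2D/\delta$. Thus
$$
\mathbb E\,\hat o_k(y,\eta)\le\frac{\Lambda_0\eta}{K},\qquad\Lambda_0:=\frac{8M^{3/2}KD}{\delta}. \tag{2.4}
$$
The variable $Z=\sum_k\hat o_k(y,\eta)/D$ is a sum of independent variables in $[0,1]$, with mean at most $\mu=\Lambda_0\eta/D$.

*Item 1.* Since $2^u\le1+u$ on $[0,1]$, we have $\mathbb E\,2^Z\le e^\mu\le4^\mu$. Hence $\Pr(Z\ge2\mu+n)\le2^{-n}$.

Let $\eta_0=D/\Lambda_0$, and take an $\eta_0$-net of $Y$ with at most $(1+2R/\eta_0)^M$ points. Let $n=M\log_2(1+2R/\eta_0)+\log_2(K/\alpha)$. With probability at least $1-\alpha$,
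$$
\sum_ko_k(y',2^j\eta_0)\le2\Lambda_02^j\eta_0+nD
$$
for all net points $y'$ and all integers $j\ge0$. Indeed, this is trivial when $2^{j+1}\ge K$, and a union bound covers the fewer than $K$ remaining values of $j$.

Given $y\in Y$ and $\eta\ge0$, choose a net point $y'$ within $\eta_0$ of $y$, and choose $j$ with $\eta+\eta_0\le2^j\eta_0\le2(\eta+\eta_0)$. Then $\sum_ko_k(y,\eta)\le4\Lambda_0\eta+(n+4)D$, as claimed.

*Item 2.* Let $\eta_1=\alpha\delta^2/(1500MK^2R)\le R$, and take an $\eta_1$-net of $Y$ with at most $(3R/\eta_1)^M$ points. At radius $2\eta_1$, Chernoff's bound gives
$$
\Pr(Z\ge2M)\le\Big(\frac{e\mu}{2M}\Big)^{2M}=\big(8e\sqrt MK\eta_1/\delta\big)^{2M}.
$$
The union over the net has probability at most $(192e^2MK^2R\eta_1/\delta^2)^M\le\alpha$. Outside this event, (2.3) holds for $\eta\le\eta_1$. For $\eta>\eta_1$ it holds because $\Lambda\eta_1=KD$. ∎

The agents in Algorithm 1 do not play best responses, and they do not all see the same price. We call $x_k\in X_k$ a *$\rho$-response* to $\pi$ if
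$$
g_k(x_k)-\langle\pi,A_kx_k\rangle\le g_k(x_k')-\langle\pi,A_kx_k'\rangle+\frac\rho2\|A_k(x_k'-x_k)\|^2\qquad\forall x_k'\in X_k. \tag{2.5}
$$
Expanding the square in (1.2) shows that each agent update is a $\rho$-response to
$$
\pi=y+\rho\,(z-\tilde s), \tag{2.6}
$$
where $\tilde s$ is the aggregate immediately after that update.

**Lemma 2.1.** *Let A1 hold. Suppose that $x_k$ is a $\rho$-response to $\pi$, and that $\eta\ge2\|\pi-y\|+\rho D$. Then, for every $b\in S_k(y)$,*
$$
\|A_kx_k-b\|\le2\,o_k(y,\eta),\qquad c_k(x_k;y)\le\eta\,o_k(y,\eta).
$$

*Proof.* Write $a=A_kx_k$, $d=\|a-b\|\le D$, $c=c_k(x_k;y)$ and $o=o_k(y,\eta)$. Apply (2.5) with a best response $x_k'$ to $y$ such that $A_kx_k'=b$. This gives
$$
c\le\langle\pi-y,a-b\rangle+\tfrac\rho2d^2\le\tfrac\eta2d .
$$
If $d=0$, we are done. Otherwise let $v=(a-b)/d$ and $b'\in S_k(y+\eta v)$. Then
$$
\psi_k(y)-c+\eta\langle v,a\rangle\le\psi_k(y+\eta v)\le\psi_k(y)+\eta\langle v,b'\rangle .
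$$
Hence $c\ge\eta\langle v,a-b'\rangle\ge\eta(d-o)$. The two bounds on $c$ give $d\le2o$, and then $c\le\eta o$. ∎

## 3. THE SHARING PROBLEM WITH CONVEX COUPLING

In this section $\ell$ is closed, proper and convex. Let
$$
\Psi=\sum_k\psi_k,\qquad h(y)=\ell^*(-y),\qquad\Phi=\Psi+h .
$$
The dual problem is to minimize $\Phi$, and weak duality gives $d^*:=-\inf\Phi\le f^*$.

Divide the run into *rounds*, each ending with an update of the coordinator. A superscript $n$ denotes the state at the end of round $n$. Under the period-$T$ EC rule, a round has at most $T$ iterations, and each agent is updated in any $T$ consecutive rounds. For the classical ADMM, $T=1$ and a round is one sweep. Put
$$
s^n=s(x^n),\qquad r^n=z^n-s^n,\qquad\epsilon^n=\sum_kc_k(x^n_k;y^n).
$$
For $n\ge1$, the coordinator's update gives
$$
y^n=y^{n-1}+\rho r^n,\qquad-y^n\in\partial\ell(z^n),\qquad-z^n\in\partial h(y^n). \tag{3.7}
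$$
By Fenchel's equality,
$$
G(x^n)+\ell(z^n)=-\Phi(y^n)+\epsilon^n-\langle y^n,r^n\rangle . \tag{3.8}
$$

We call round $n$ *$\gamma$-accurate* if $\|r^n\|\le\gamma$ and $\epsilon^n\le\rho\gamma^2$. This is a global property, because (3.8) then gives
$$
G(x^n)+\ell(z^n)\le d^*+\gamma\|y^n\|+\rho\gamma^2 . \tag{3.9}
$$
It has the following consequences.

- If $\ell$ is the indicator of a convex set, then $s^n$ is within $\gamma$ of that set, and (3.9) bounds the cost $G(x^n)$.
- If $\nabla\ell$ is $L$-Lipschitz, then (3.8) and the descent lemma give $f(x^n)\le d^*+(\rho+L/2)\gamma^2$.
- For every $x\in\prod_kX_k$ we have $G(x)+\ell(s(x)+r^n)\ge-\Phi(y^n)-\langle y^n,r^n\rangle$. So $x^n$ globally solves, up to $\rho\gamma^2$, the problem with coupling $\ell(\cdot+r^n)$. This is Everett's argument [21].

**Assumption B.**

B1. $\Phi$ has a minimizer $y^*$, and $B\ge\max\{\|y^*\|,\|y^0\|,\rho KD\}$.

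B2. The problem is $(\beta,\Lambda)$-dispersed on the ball $\|y\|\le3B+N\rho KD$, where $N$ is the number of rounds.

B3. The period-$T$ EC rule is used, and $\rho\le\dfrac1{32(T+2)\Lambda}$.

The bound on $y^*$ is usually independent of $K$. If $\ell$ is Lipschitz, its Lipschitz constant will do. If the constraint is $s(x)=q$, suppose that $\operatorname{conv}\sum_kA_kX_k$ contains a ball of radius $\sigma K$ about $q$, and that each $g_k$ varies by at most $\Gamma$. Then $\Phi(y)\ge\Phi(0)+K(\sigma\|y\|-\Gamma)$, so $y^*$ exists and $\|y^*\|\le\Gamma/\sigma$.

Small penalties are known to stabilize multi-block ADMM when all blocks are strongly convex [22]. The next theorem uses dispersion in place of that hypothesis. It involves no probability.

**Theorem 3.1.** *Let A1 and Assumption B hold. There is a constant $C$, depending only on $T$, such that the following hold whenever $2T+4\le n\le N$.*

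1. *Some round $j\le n$ is $C\big(\beta+\frac{B}{\rho n}\big)$-accurate.*
2. *Round $n$ itself is $C\big(\beta\sqrt{\log n}+\frac{B}{\rho\sqrt n}\big)$-accurate.*
3. *$\|y^j\|\le C(B+\rho\beta\sqrt n)$ for all $j\le n$.*

*Proof.* Put $\tau=T+2$. The letter $C$ denotes constants that depend only on $T$ and may change from line to line.

Let $e^n$ be the sum over $k$ of the largest value of $\|A_k(x_k-x_k^{n-1})\|$ attained during round $n$. Put $m^n=\|r^n\|+e^n$, and define
$$
W^n=\sum_{i=0}^{\tau-1}m^{n-i},\qquad Q^n=\frac1\tau\sum_{i=0}^{\tau-1}(m^{n-i})^2,\qquad H^n=\sum_{i=0}^{\tau-2}\frac{\tau-1-i}{\tau}(m^{n-i})^2 .
$$
The first two are defined for $n\ge\tau$ and the third for $n\ge\tau-1$. For $n\ge\tau$,
$$
(W^n)^2\le\tau^2Q^n,\qquad H^n\le\tau Q^n,\qquad H^n-H^{n-1}=(m^n)^2-Q^n .
$$
Our potential function is
$$
P^n=\frac4\rho\big(\Phi(y^n)-\Phi(y^*)\big)+H^n\ge0 .
$$

*Step 1: a priori bounds.* By (3.7), $y^n=\operatorname{prox}_{\rho h}(y^{n-1}-\rho s^n)$. Since $\Psi$ is finite, optimality of $y^*$ gives $y^*=\operatorname{prox}_{\rho h}(y^*-\rho s^*)$ for some $s^*\in\partial\Psi(y^*)$. Both $s^n$ and all subgradients of $\Psi$ lie in $\operatorname{conv}\sum_kA_kX_k$, which has diameter at most $KD$. Hence
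$$
\|y^n-y^*\|\le\|y^{n-1}-y^*\|+\rho KD .
$$
So $y^0,\dots,y^N$ lie in the ball of B2.

For $1\le n\le\tau-1$ it follows that $\|y^n-y^*\|\le CB$ and $\rho m^n\le CB$. For any $b\in\partial\Psi(y^n)$ we have $b-z^n\in\partial\Phi(y^n)$, and therefore
$$
\Phi(y^n)-\Phi(y^*)\le(KD+\|r^n\|)\,\|y^n-y^*\|\le CB^2/\rho .
$$
Consequently $P^{\tau-1}\le CB^2/\rho^2$.

*Step 2: the agents respond to nearly the same price.* Let $\tau\le n\le N$. Any action held during round $n$, including at its start, was computed in some round $j\in[n-T,n]$. By (2.6), it is a $\rho$-response to a price $\pi$ with $\|\pi-y^{j-1}\|\le\rho(\|r^{j-1}\|+e^j)$. Also $\|y^{j-1}-y^n\|\le\rho\sum_{i=j}^n\|r^i\|$. Hence $\|\pi-y^n\|\le\rho W^n$.

Set $\eta=\rho(2W^n+D)$ and $\omega=\beta+\Lambda\eta$. Choose $b_k\in S_k(y^n)$ and let $b=\sum_kb_k$. Lemma 2.1 and (2.3) give
$$
e^n\le4\omega,\qquad\|s^n-b\|\le2\omega,\qquad\epsilon^n\le\eta\omega\le C\rho\,(Q^n+\beta^2). \tag{3.10}
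$$
In particular, round $n$ is $C(\sqrt{Q^n}+\beta)$-accurate.

*Step 3: descent.* Since $b-z^n=(b-s^n)-r^n$ is a subgradient of $\Phi$ at $y^n$,
$$
\Phi(y^{n-1})-\Phi(y^n)\ge\rho\|r^n\|^2-2\rho\omega\|r^n\|\ge\frac\rho2\|r^n\|^2-2\rho\omega^2 .
$$
Together with $e^n\le4\omega$, this yields
$$
(m^n)^2\le\frac4\rho\big(\Phi(y^{n-1})-\Phi(y^n)\big)+40\omega^2 .
$$
By B3 and $D\le\beta$, we have $\omega\le\frac{97}{96}\beta+\frac1{16}\sqrt{Q^n}$. Thus $40\omega^2\le82\beta^2+\frac13Q^n$. Substituting $(m^n)^2=H^n-H^{n-1}+Q^n$ gives
$$
P^n+\tfrac23Q^n\le P^{n-1}+82\beta^2,\qquad\tau\le n\le N. \tag{3.11}
$$

*Step 4: comparison with a fixed price.* For every $y$,
$$
\Psi(y)\ge\langle y,s^n\rangle-G(x^n)=\Psi(y^n)-\epsilon^n+\langle s^n,y-y^n\rangle .
$$
Add the subgradient inequality for $h$ and use $\rho r^n=y^n-y^{n-1}$. The result is
$$
2\rho\big(\Phi(y^n)-\Phi(y)\big)\le\|y^{n-1}-y\|^2-\|y^n-y\|^2+2\rho\epsilon^n .
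$$
Let $\tau-1\le j<n\le N$ and $y\in\operatorname{dom}\Phi$. Multiply the last inequality by $2/\rho^2$, sum it over rounds $j+1,\dots,n$, and add $\sum_iH^i$ to both sides. By (3.10), $\frac4\rho\epsilon^i+H^i\le C(Q^i+\beta^2)$, and (3.11) bounds the sum of the $Q^i$. So there are constants $C_1,C_2\ge1$, depending only on $T$, such that
$$
\begin{aligned}
\sum_{i=j+1}^nP^i+C_1P^n+\frac2{\rho^2}\|y^n-y\|^2\le{}&\frac{4(n-j)}\rho\big(\Phi(y)-\Phi(y^*)\big)+\frac2{\rho^2}\|y^j-y\|^2\\
&+C_1P^j+C_2(n-j)\beta^2 .
\end{aligned} \tag{3.12}
$$
Taking $y=y^*$ and $j=\tau-1$, and using Step 1, we obtain for $\tau\le n\le N$
$$
\sum_{i=\tau}^nP^i+C_1P^n+\frac2{\rho^2}\|y^n-y^*\|^2\le C\Big(\frac{B^2}{\rho^2}+n\beta^2\Big). \tag{3.13}
$$
With Step 1, this proves item 3.

*Step 5: the best round.* Let $n\ge2\tau$. By (3.13), some $j\in[\tau,n/2]$ has $P^j\le C(B^2/(\rho^2n)+\beta^2)$. Summing (3.11) from $j+1$ to $n$ gives
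$$
\min_{j<i\le n}Q^i\le\frac{3P^j}{n}+123\beta^2\le C\Big(\frac{B^2}{\rho^2n^2}+\beta^2\Big).
$$
This proves item 1. The round can be identified from the iterates as the one with the smallest $Q^i$.

*Step 6: the last round.* We adapt the suffix argument of Shamir and Zhang [23]. Fix $n\in[\tau,N]$. For $0\le l\le n-\tau+1$, let
$$
V_l=\frac{1}{l+C_1}\Big(\sum_{i=n-l+1}^nP^i+C_1P^n\Big),
$$
so that $V_0=P^n$. Inequality (3.12), with $j=n-l$ and $y=y^j$, gives $V_l\le P^{n-l}+C_2\beta^2$. This also holds trivially for $l=0$. Hence, for $l\le n-\tau$,
$$
V_{l+1}=\frac{(l+C_1)V_l+P^{n-l}}{l+1+C_1}\ge V_l-\frac{C_2\beta^2}{l+1}.
$$
Sum over $l$, and bound $V_{n-\tau+1}$ by (3.13) and $n-\tau+1\ge n/\tau$. We get
$$
P^n\le C\Big(\frac{B^2}{\rho^2n}+\beta^2\log n\Big).
$$
Finally, (3.11) gives $Q^n\le\frac32(P^{n-1}+82\beta^2)$, and item 2 follows. ∎

We now specialize to the classical ADMM. The notation $\tilde O$ hides logarithms of $K$, $M$, $B/\delta$, $1/\alpha$ and $N_1$. All implied constants are absolute.

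**Corollary 3.1.** *Let Assumption A hold and let $\ell$ be closed, proper and convex. Let $B\ge\max\{\delta,\|y^0\|\}$ be deterministic, and suppose that $\Phi$ almost surely has a minimizer of norm at most $B$. Run the classical ADMM with*
$$
\rho\le\frac{\delta}{3072\,M^{3/2}KD},
$$
*and put $N_1=\lceil B/(\rho MD)\rceil+6$. Each of the following holds with probability at least $1-\alpha$.*

1. *Some sweep $j\le N_1$ satisfies*
$$
\|z^j-s(x^j)\|=\tilde O(MD),\qquad G(x^j)+\ell(z^j)\le f^*+\tilde O(BMD). \tag{3.14}
$$
*For the largest admissible penalty, $N_1=O(\sqrt M\,KB/\delta)$.*

2. *The last iterate after $N_1^2$ sweeps satisfies (3.14).*

3. *If also $\rho\le\alpha\delta^2/\big(144000\,MK^3(K+10)DB\big)$, then some sweep $j\le N_1$ satisfies (3.14) with $O$ in place of $\tilde O$.*

*Proof.* The bound on $\rho$ implies $\rho KD\le B$ and $\rho MD\le B$. Note also that $B/(\rho N_1)\le MD$ and $\rho MD\,N_1\le8B$.

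For items 1 and 2, take $N=N_1^2$ and use Theorem 2.1(1) with $R=(N+3)B$. Then $\beta=\tilde O(MD)$, and B3 holds with $T=1$. Theorem 3.1, with $n=N_1$ or $n=N$, gives an $\tilde O(MD)$-accurate sweep whose multiplier has norm $\tilde O(B)$. Now apply (3.9).

For item 3, take $N=N_1$. Then $3B+N\rho KD\le(K+10)B$. Use Theorem 2.1(2) with this radius, so that $\beta=2MD$, and argue in the same way. ∎

The contribution of $M$ agents to the aggregate is of order $MD$, and its value at prices of size $B$ is of order $BMD$. Thus (3.14) is the accuracy given by the Shapley–Folkman lemma. The objective itself is typically of order $K$.

**Remark 3.1.** Corollary 3.1 also gives a guarantee for unperturbed problems. Let $\bar f$ be any objective of the form (1.1) satisfying A1, with $\ell$ convex and $B$-Lipschitz. Put $\delta=B/K$ and draw each $\xi_k$ uniformly from $[-\delta/2,\delta/2]^M$. Run the classical ADMM on the perturbed problem, from $y^0=0$ and with the largest admissible penalty.

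The perturbation changes differences of objective values by at most $\sum_k\|\xi_k\|D\le B\sqrt MD/2$. Also $\ell(s^j)\le\ell(z^j)+B\|r^j\|$. Hence, with probability at least $1-\alpha$, one of the first $O(\sqrt MK^2)$ sweeps satisfies $\bar f(x^j)\le\min\bar f+\tilde O(BMD)$.

## 4. THE SHARING PROBLEM WITH NONCONVEX COUPLING

We now let $\ell$ be smooth but possibly nonconvex, as in [1]. Let $x^*$ be a global minimizer of (1.1), which exists by A1. Put
$$
s^*=s(x^*),\qquad y^*=-\nabla\ell(s^*),\qquad\Delta(x)=\sum_k\|A_k(x_k-x_k^*)\| .
$$

**Assumption C.**

C1. $\nabla\ell$ is $L$-Lipschitz, and the method starts with $x_k^0\in X_k$, $z^0=s(x^0)$ and $y^0=-\nabla\ell(z^0)$.

C2. The problem is $(\beta,\Lambda)$-dispersed on $\{y^*\}$.

C3. $3L\le\rho\le1/(200\Lambda)$.

C4. Every index is selected infinitely often.

We comment on the last two conditions.

- The lower bound in C3 is of the kind used in [1], but $\rho$ need not convexify the agents' subproblems. The interval is nonempty only if $L\le1/(600\Lambda)$, which is a weak coupling condition. For $\ell(s)=K\ell_0(s/K)$ and $\Lambda$ as in Theorem 2.1(1), this condition does not involve $K$.
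- C4 covers the EC rule and, almost surely, the randomized rule. We divide the run into *epochs*, which are successive shortest stretches of iterations in which every index occurs.

**Theorem 4.1.** *Let A1 and Assumption C hold, and put $u_n=\max\{64\beta,\ 6KD(3/4)^n\}$. For $n\ge1$, every iterate from the end of the $n$th epoch onward satisfies*
$$
\Delta(x)\le u_n/6,\qquad f(x)-f^*\le\rho u_n^2/4 .
$$
*In particular, after $1+4\ln K$ epochs we always have $\Delta(x)\le11\beta$ and $f(x)-f^*\le1024\rho\beta^2$.*

*Proof.* We use nested sets, as in the theory of asynchronous iterations [24]. Compare $x^*$ with points that differ from it only in block $k$, and apply the descent lemma to $\ell$. This shows that $x_k^*$ is an $L$-response, and hence a $\rho$-response, to $y^*$. Also, the coordinator's update preserves the relation $y=-\nabla\ell(z)$.

We say that the coordinator is *at level $u$* if $\|z-s^*\|\le u$. An agent is at level $u$ if it holds a $\rho$-response to a price within $\frac52\rho u$ of $y^*$. Let $u\ge64\beta$.

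(i) Suppose that all agents are at level $u$. Put $\eta=\rho(5u+D)$, so that $\beta+\Lambda\eta\le u/24$ by C3. Apply Lemma 2.1 at $y^*$ to both $x_k$ and $x_k^*$. This gives
$$
\|A_k(x_k-x_k^*)\|\le4\,o_k(y^*,\eta), \tag{4.15}
$$
and so $\Delta(x)\le u/6$. By the descent lemma and Lemma 2.1,
$$
f(x)-f^*\le\sum_kc_k(x_k;y^*)+\frac L2\Delta(x)^2\le\frac{\eta u}{24}+\frac{\rho u^2}{216}\le\frac{\rho u^2}4 .
$$

(ii) Suppose that the coordinator is at level $u$ and that $\Delta(x)\le u/6$. We claim that the next block to be updated moves to level $3u/4$.

If this block is an agent, its price (2.6) satisfies
$$
\|\pi-y^*\|\le Lu+\rho\big(u+\tfrac u6+D\big)\le\tfrac{15}8\rho u .
$$
If it is the coordinator, its new values $z^+,y^+$ satisfy
$$
\rho(z^+-s^*)=\rho\,(s(x)-s^*)+(y^+-y^*)-(y-y^*).
$$
Hence $(\rho-L)\|z^+-s^*\|\le\rho u/6+Lu$, and $L\le\rho/3$ gives $\|z^+-s^*\|\le3u/4$.

Initially the coordinator is at level $u_0$, and $\Delta(x)\le KD\le u_0/6$ holds for every $x$. By (ii), all blocks are at level $u_1$ after the first epoch. Once all blocks are at level $u_n$, parts (i) and (ii) show that they remain there and that they reach level $u_{n+1}$ within one more epoch. Part (i) now gives the bounds. ∎

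**Corollary 4.1.** *Let Assumptions A, C1 and C4 hold. Take $\beta$ and $\Lambda$ from Theorem 2.1(1) with $R=LKD$, and suppose that*
$$
3L\le\rho\le\frac{\delta}{6400\,M^{3/2}KD}.
$$

1. *The conclusions of Theorem 4.1 hold with probability at least $1-\alpha$.*
2. *Suppose also that distinct points of each $A_kX_k$ are at least $d_0>0$ apart. Then, with probability at least $1-\alpha-81\Lambda\rho\beta/d_0$, every iterate after $1+4\ln K$ epochs is a global minimizer of (1.1).*

*Proof.* Fix any $\bar s\in\sum_kA_kX_k$. Whatever the perturbation, $y^*$ lies in the ball of radius $LKD$ about $-\nabla\ell(\bar s)$. Theorem 2.1(1) on this ball gives C2, and item 1 follows. We work on this event.

After $1+4\ln K$ epochs, (4.15) holds with $\eta=321\rho\beta$. If $o_k(y^*,321\rho\beta)=0$ for all $k$, then $A_kx_k=A_kx_k^*$ for all $k$. Inequality (2.5) then gives $g_k(x_k)\le g_k(x_k^*)$, so $x$ is a global minimizer.

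It remains to bound the probability that $o_k(y^*,321\rho\beta)>0$, bearing in mind that $y^*$ depends on $\xi_k$. Let $\hat x$ minimize $f$ with block $k$ frozen at a fixed point of $X_k$. Break ties among the finitely many vectors $(A_j\hat x_j)_j$ in a fixed order. Then $\hat y=-\nabla\ell(s(\hat x))$ is independent of $\xi_k$.

Each $\hat x_j$ with $j\ne k$ is a $\rho$-response to $\hat y$. Let $\sigma=\|s(\hat x)-s^*\|$, so that $\|\hat y-y^*\|\le\rho\sigma/3$. Lemma 2.1 at $y^*$ gives
$$
\sigma\le D+4\big(\beta+\Lambda\rho(2\sigma/3+D)\big).
$$
Hence $\sigma\le6\beta$ and $\|\hat y-y^*\|\le2\rho\beta$.

Consequently, $o_k(y^*,321\rho\beta)>0$ implies $\hat o_k(\hat y,323\rho\beta)\ge d_0$. By independence, (2.4) and Markov's inequality, the latter event has probability at most $323\Lambda_0\rho\beta/(Kd_0)$. Sum over $k$ and use $\Lambda=4\Lambda_0$. ∎

For fixed $M$, $D$, $\delta$ and $d_0$, take $\alpha=1/K$, so that $\beta=O(\log K)$. The probability in item 2 then tends to one whenever $\rho K\log K\to0$.

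## 5. EXAMPLES

Two explicit instances show that the restrictions on $\rho$ and $L$ are needed. In both, $A_k=I$, $\bar g_k=0$ and $D=2$.

**Proposition 5.1.** *Let $K$ be a multiple of 12. There is a feasible instance with $M=2$, two actions per agent and the constraint $s(x)=0$ that has the following property. If $\|\xi_k\|\le\delta$ for all $k$ and $\rho>96\delta/K$, then the classical ADMM has an orbit of period two on which $\|r^n\|=K/3$. All subproblems along this orbit have unique solutions.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=3^{-1/6}e^{i\pi/6}$ and $w_j=-3\zeta^j$ for $j=0,\dots,6$. These points spiral from $w_0=-3$ to $w_6=1$. Put $v_j=(w_j-w_{j-1})/2$, so that $\sum_{j=1}^6v_j=2$ and $|v_j|\le1$.

We have $\operatorname{Re}\zeta^{-1}=3^{2/3}/2>1.04$, $|1-\zeta^{-1}|<0.602$ and $|w_j|\ge1$. Therefore
$$
\langle w_j,v_j\rangle\le-|v_j|/16,\qquad j=1,\dots,6. \tag{5.16}
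$$

Split the agents into six consecutive groups of even size $J=K/6$, and let $X_k=\{\pm v_j\}$ in group $j$. Using each sign for half of each group gives a feasible point. Here $z\equiv0$. Start with $x_k=v_j$ in group $j$ and $y^0=-\rho J$. Then $s^0=2J$, and the vector $w=y/\rho-s(x)$ equals $Jw_0$.

If an agent in group $j$ switches from $v_j$ to $-v_j$, then $w$ becomes $w+2v_j$ and the agent's objective changes by
$$
2\langle\xi_k,v_j\rangle+2\rho\langle w+v_j,v_j\rangle .
$$
If all earlier agents have switched, then $w+v_j=Jw_j-tv_j$ for some $t\ge1$. By (5.16), the change is at most $2|v_j|(\delta-\rho J/16)<0$. So every agent switches.

The sweep ends with $x^1=-x^0$, $s^1=-2J$ and $y^1=y^0+2\rho J=-y^0$. By symmetry, the next sweep restores the initial state. ∎

This instance has a bounded optimal multiplier, by the Slater bound following Assumption B. Its starting point satisfies $\|y^0\|\le\rho KD$. Take $\xi_k$ uniform on $[-\delta/2,\delta/2]^2$. Then Corollary 3.1 gives a residual logarithmic in $K$ for $\rho=c\,\delta/K$ with $c$ small, whereas the residual stays at $K/3$ for $\rho>96\delta/K$. With $\delta=0$ the cycle exists for every penalty, so the perturbation cannot be omitted.

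**Proposition 5.2.** *Let $M=1$, $X_k=\{\pm1\}$, $|\xi_k|\le\delta/2$ and $\ell(s)=-\frac L2s^2-\frac{LK}4s$, with $L\ge4\delta/K>0$. For every $\rho>L$ and every selection rule, Algorithm 1 started from $x_k^0=-1$ as in C1 never moves, and $f(x^0)-f^*\ge LK^2/4$.*

*Proof.* Here $z^0=-K$ and $y^0=-3LK/4$. Switching to $+1$ would change an agent's objective by $2\rho-2(y^0+\xi_k)>0$. The coordinator's subproblem is strongly convex and is minimized at $z^0$. Finally,
$$
f(x^0)-f(-x^0)=\tfrac12LK^2+2\sum_k\xi_k\ge\tfrac12LK^2-K\delta\ge\tfrac14LK^2 .\qquad∎
$$

Thus the weak coupling condition of Section 4 also has the right order in $K$ and $\delta$. We do not claim that the dependence on $M$ or the numerical constants are sharp. Nor does Theorem 3.1 assert convergence of the iterates, which is not to be expected when discrete actions cannot meet the constraint exactly.
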